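# Sharp Measurement Thresholds for Black-Box Solvers with a Locally Accurate Autoencoding Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint posterior maximization (JPMAP) solves linear inverse problems using an encoder that is trained only on slightly noisy images. We determine which measurement ratios $\delta$ such an encoder can guarantee recovery for, in the worst case over Lipschitz decoders of low latent dimension. Let $s$ be the radius, relative to the image norm, up to which the encoder is accurate. The critical ratio is $1/(1+s^2)$ if the encoder removes Gaussian noise. If it projects every point of the $s$-tube onto the range of the decoder, the critical ratio is $1-s^2$ for $s^2\le 1/2$ and $1/(4s^2)$ beyond. If it is also continuous, the critical ratio jumps from $1/2$ to $0$ as $s^2$ crosses $1/2$.

Above the threshold, for a randomly rotated operator, a dimension-independent number of network calls recovers the image to any fixed accuracy. For projecting encoders with $s^2<1/2$, JPMAP itself does so. Below the threshold, for every operator, any black-box algorithm needs of order $(L/C)^l$ calls to beat the Wiener filter, where $l$ is the latent dimension and $L$ the Lipschitz constant. For continuous encoders with $1/3\le s^2<1/2$ this lower bound is proved for $l=1$, where $L$ may be exponential in the number of pixels.

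## 1. Introduction

A linear inverse problem asks for an image $x^*\in\mathbb R^d$ given

$$y=Ax^*+\xi\in\mathbb R^m,\qquad \xi\sim\mathcal N(0,\sigma^2I),\quad \sigma\ge0 .$$

A generative prior compensates for the missing information by postulating that $x^*=G(z^*)$, for a decoder $G$ and a latent code $z^*$ of dimension $l\ll d$.

**Generative priors.** Bora et al. [4] showed that about $l\log L$ Gaussian measurements determine $x^*$ when $G$ is $L$-Lipschitz, and this order is optimal [10, 13]. Finding $x^*$ is a non-convex problem. It is tractable for random expansive networks [8] but NP-hard in general [11], and posterior sampling with diffusion priors is cryptographically hard [7].

**Encoders and learned projectors.** A second network can take over the non-convex step. Projected gradient descent converges under a restricted isometry condition if it is given a projector onto the range of $G$ [3, 19]. Raj et al. [17] extend this to a learned projector with an additive error, which they assume to be small at every point of $\mathbb R^d$. The JPMAP method of González, Almansa and Tan [6] alternates a quadratic image update with a call to the encoder of a variational autoencoder. Its exact version assumes that the encoder solves the latent subproblem for every input [6, Assumption 1]. The hierarchical extension [16] is analysed under a global contraction hypothesis.

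**The denoising criterion.** Actual encoders are accurate only near their training data. For this reason [6, §3.4] trains the encoder on images corrupted by noise of level $\sigma_{\rm DVAE}$, following [9], and finds this essential. Even so, JPMAP falls behind latent gradient descent with restarts when fewer than about 10% of the measurements are available. The authors suggest that a larger $\sigma_{\rm DVAE}$, a coarse-to-fine scheme or random restarts could help [6, §3.6].

**Focus of this work.** We ask how ill-posed a problem can be solved, by any method, with an encoder that is accurate up to a given noise level. The guarantees above assume global accuracy, and the lower bounds above involve no accuracy radius. To our knowledge no matching bounds in terms of this radius were known.

### 1.1 Locally accurate encoders

Let $K=\{z\in\mathbb R^l:\|z\|\le2\sqrt l\}$, and let $\pi$ be the standard Gaussian conditioned on $K$. Since $K$ has Gaussian mass at least $3/4$, the density of $\pi$ is at most $1$.

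A *model* consists of a smooth $L$-Lipschitz decoder $G:K\to\mathbb R^d$ with $\|G\|\le1$ and $L\ge1$, and a Borel encoder $E:\mathbb R^d\to K$. We write $\mathcal M=G(K)$ and draw $z^*\sim\pi$. Low latent dimension will mean

$$l\log(2lL)\le c\,d \tag{1.1}$$

for a small constant $c$. Decreasing $c$ also forces $d$ to be large and $l/d$ to be small.

In these units the training noise has norm about $s=\sigma_{\rm DVAE}\sqrt d$. Given $s>0$ and a tolerance $\eta>0$, we consider three classes of models.

- **Denoising (den).** For all $z\in K$ and $0\le s'\le s$, with $n\sim\mathcal N(0,I/d)$,
$$\mathbb E\,\|G(E(G(z)+s'n))-G(z)\|^2\le\eta .$$
- **Projecting (proj).** Whenever $\operatorname{dist}(x,\mathcal M)\le s$,
$$\|x-G(E(x))\|^2\le\operatorname{dist}(x,\mathcal M)^2+\eta .$$
- **Continuous (cont).** The model is projecting and $E$ is continuous.

The first class expresses the training criterion of [6]. The other two express the behaviour this criterion is meant to produce.

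For a decoder variance $\gamma^2\in[0,1/d]$, the latent subproblem of JPMAP is to minimize

$$\Phi_x(z)=\|x-G(z)\|^2+\gamma^2\|z\|^2 .$$

We call $E$ *locally exact* if $E(x)$ minimizes $\Phi_x$ on $K$ whenever $\operatorname{dist}(x,\mathcal M)\le s$. This is Assumption 1 of [6] restricted to the tube. It implies that the model is projecting with tolerance $4l/d$.

An *algorithm* may be randomized and has unlimited computing power. It receives $A,\sigma,y$ and the parameters of the class, and accesses the model through adaptive queries. An encoder query returns $E(x)$. A decoder query returns $G(z)$ and all derivatives of $G$ at $z$.

The difficulty of the inverse problem is measured by its *measurement ratio*

$$\delta=\tfrac1d\operatorname{tr}H,\qquad H=WA,\qquad W=A^T(AA^T+d\sigma^2I)^+ .$$

Here $W$ is the Wiener filter for the prior $\mathcal N(0,I/d)$, under which its mean squared error is $1-\delta$. Without noise, $\delta=\operatorname{rank}(A)/d$.

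### 1.2 Main results: three thresholds

We show that the critical ratios $\delta_X(s)$ are as follows.

| class $X$ | $s^2<1/2$ | $s^2>1/2$ |
|---|---|---|
| den | $1/(1+s^2)$ | $1/(1+s^2)$ |
| proj | $1-s^2$ | $1/(4s^2)$ |
| cont | $1-s^2$ | $0$ |

The first two rows extend to $s^2=1/2$ by continuity. We exclude that value for the third.

Above the threshold, Theorem 2.3 recovers $x^*$ with a bounded number of queries, provided that $A$ is randomly rotated and $\eta$ is small. Below it, Theorem 3.1 shows for every $A$ that order $(L/C)^l$ queries are needed, on some model, to improve on the error $1-\delta$. Both theorems assume (1.1). The lower bound requires $l=1$ when $X=\mathrm{cont}$ and $s^2\ge1/3$.

So for projecting encoders with $s^2<1/2$, JPMAP has the best possible worst-case threshold. Restarts, continuation in the coupling parameter and additional gradient steps cannot lower it. For $s^2>1/2$, continuity changes the answer: damped JPMAP with restarts works at every fixed positive ratio.

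All nonzero entries of the table come from one parabola,

$$\varphi_\delta(t)=1-2t+t^2/\delta ,$$

which is asymptotically the squared distance from a unit-norm $x^*$ to $(t/\delta)Wy$. Put $t_{\rm den}=1$, $t_{\rm proj}=1/2$ and $t_{\rm cont}=0$. A direct computation shows that, for $0<\delta\le1$ and $\delta_X(s)>0$,

$$\delta_X(s)-\delta\quad\text{has the sign of}\quad\min_{t\ge t_X}\varphi_\delta(t)-s^2 . \tag{1.2}$$

Section 2 proves the recovery result and Section 3 the lower bound. Section 4 discusses their scope. Appendix A establishes the properties of the random decoder used in Section 3.

## 2. From Local Accuracy to Global Recovery

In this section $A=A_0U$, where $A_0$ is fixed and $U$ is a Haar orthogonal matrix independent of everything else. Conditionally on its singular values, Gaussian compressed sensing is equivalent to this setting.

### 2.1 Relaxed alternate maximization

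**Algorithm 1 (relaxed JPMAP).** Given $t\in(0,1]$ and $u_0\in\mathcal M\cup\{0\}$, repeat for $j=0,1,\dots$

$$x_j=u_j+\frac t\delta\,W(y-Au_j),\qquad u_{j+1}=G(E(x_j)).$$

For $t=\delta$, the image $x_j$ minimizes $\|Ax-y\|^2/\sigma^2+d\,\|x-u_j\|^2$. With $u_0=0$ this is the exact-case algorithm of [6], with decoder variance $1/d$ and initial image $Wy$. We call it *plain JPMAP*. When $\sigma=0$, its image step is the projection onto $\{Ax=y\}$, whatever the decoder variance.

### 2.2 Analysis of one iteration

**Lemma 2.1.** Let $\delta\ge\delta_0>0$ and $\varepsilon_1\in(0,1)$, and assume (1.1) with $c=c(\varepsilon_1)$ small. With probability at least $1-\varepsilon_1$, the following holds for all $u\in\mathcal M\cup\{0\}$ and $t\in(0,1]$. Put

$$x=u+\tfrac t\delta W(y-Au),\qquad \bar x=(1-t)u+tx^* .$$

1. We have $\|x-u\|\le4t/\delta$. If $\|u-x^*\|\le1$, then $\|x-x^*\|^2\le\varphi_\delta(t)+C\varepsilon_1$.
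2. The function $v\mapsto\|x-v\|^2-\|\bar x-v\|^2$ varies by at most $C\varepsilon_1$ on $\mathcal M$.

The constant $C$ depends only on $\delta_0$.

*Proof.* Write $H=U^TH_0U$ with $0\preceq H_0\preceq I$, and $h=\frac1d\operatorname{tr}H^2\in[\delta^2,\delta]$. The filtered noise is $\nu=W\xi=U^T\nu_0$, where $\nu_0\sim\mathcal N(0,(H_0-H_0^2)/d)$ is independent of $U$.

With the stated probability, $\|\nu\|^2\le\delta-h+\varepsilon_1$ and

$$|\langle v,(H-\delta I)v'\rangle|,\quad|\langle v,(H^2-hI)v'\rangle|,\quad|\langle v,\nu\rangle|,\quad|\langle Hv,\nu\rangle|\ \le\ \varepsilon_1$$

for all $v,v'\in\mathcal M$. Indeed, for fixed $v,v'$, concentration on the sphere, polarization and Gaussian tail bounds [20] give these inequalities with $\varepsilon_1/2$, except with probability $Ce^{-c'\varepsilon_1^2d}$. All four expressions are $2$-Lipschitz in each argument when $\|\nu\|\le2$. The set $\mathcal M$ has an $\varepsilon_1/8$-net with at most $(1+32L\sqrt l/\varepsilon_1)^l$ points, so a union bound applies.

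Now $x-u=\frac t\delta(H(x^*-u)+\nu)$, which gives the first bound. With $r=\|u-x^*\|$, expanding the square gives

$$\|x-x^*\|^2\le r^2\Big(1-2t+\frac{t^2h}{\delta^2}\Big)+\frac{t^2(\delta-h)}{\delta^2}+C\varepsilon_1 .$$

The coefficient of $r^2$ is at least $(1-t)^2\ge0$, so we may replace $r$ by $1$. This proves statement 1.

Finally, $x-\bar x=\frac t\delta((H-\delta I)(x^*-u)+\nu)$. Hence $|\langle x-\bar x,v\rangle|\le3\varepsilon_1/\delta_0$ on $\mathcal M$, which proves statement 2. ∎

Write $r_j=\|u_j-x^*\|$ and $\bar x_j=(1-t)u_j+tx^*$. Suppose that the model is projecting and $\operatorname{dist}(x_j,\mathcal M)\le s$. By statement 2, $u_{j+1}$ is an approximate nearest point to $\bar x_j$, so

$$r_{j+1}\le(1-t)r_j+\operatorname{dist}(\bar x_j,\mathcal M)+\sqrt{\eta+C\varepsilon_1}. \tag{2.1}$$

Continuity of the encoder controls the middle term. The next lemma is a robust form of the chord estimate for sets of positive reach [2]. Its fixed-point argument is classical in approximation theory [21].

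**Lemma 2.2.** Consider a model of class cont. Let $u,v\in\mathcal M$ with $r=\|u-v\|<2s$, let $0<t\le1/2$, and put $\bar x=(1-t)u+tv$. Then

$$\operatorname{dist}(\bar x,\mathcal M)\le\frac{tr^2}{2s}+\frac\eta s .$$

*Proof.* Let $D=\operatorname{dist}(\bar x,\mathcal M)\le tr<s$. We may assume $D>0$. The closed ball of radius $s-D$ around $\bar x$ lies in the $s$-tube. With $P=G\circ E$, the map

$$x\mapsto\bar x+(s-D)\frac{\bar x-P(x)}{\|\bar x-P(x)\|}$$

sends this ball continuously to itself. By Brouwer's theorem it has a fixed point $x$, and there

$$\|x-P(x)\|=s-D+\|\bar x-P(x)\|\ge s .$$

On the other hand,

$$\operatorname{dist}(x,\mathcal M)^2\le(1-t)\|x-u\|^2+t\|x-v\|^2=(s-D)^2+t(1-t)r^2 .$$

The projecting property therefore gives $D(2s-D)\le t(1-t)r^2+\eta$. We conclude using $2s-D\ge2s(1-t)\ge s$. ∎

### 2.3 Recovery above the threshold

**Theorem 2.3.** Fix a class $X$, a radius $s$, a ratio $\delta_0\in(\delta_X(s),1]$ and $\varepsilon\in(0,1)$. There are $\eta,c>0$ and $Q$, depending only on these data, and an algorithm with $Q$ queries, with the following property. If (1.1) holds, $A=A_0U$ and $\delta\ge\delta_0$, then for every model of class $X$ with tolerance $\eta$ its output satisfies

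$$\mathbb P\big(\|\hat x-x^*\|\le\varepsilon\big)\ge1-\varepsilon .$$

If $X\in\{\mathrm{proj},\mathrm{cont}\}$ and $s^2<1/2$, one can use $O(\log(2/\varepsilon))$ iterations of plain JPMAP.

*Proof.* In the first two cases we work on the event of Lemma 2.1, with $\varepsilon_1$ small.

*1. Projecting encoders.* By (1.2) there is $t\in(1/2,1]$ with $\varphi_{\delta_0}(t)<s^2$. Run Algorithm 1 from $u_0=0$, so that $r_0\le1$. As long as $r_j\le1$, Lemma 2.1 places $x_j$ in the tube. Since $\operatorname{dist}(\bar x_j,\mathcal M)\le(1-t)r_j$, inequality (2.1) gives the usual projected gradient contraction [3, 19]:

$$r_{j+1}\le q\,r_j+\sqrt{\eta+C\varepsilon_1},\qquad q=2(1-t)<1 .$$

Make the last term at most $(1-q)\varepsilon/2$. By induction, $r_j\le1$ and $r_j\le q^j+\varepsilon/2$.

If $s^2<1/2$, then $\delta_0>1/2$ and we may take $t=\delta$. Indeed $\varphi_\delta(\delta)\le1-\delta_0<s^2$ and $q\le2(1-\delta_0)<1$. This also covers the class cont for $s^2<1/2$.

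*2. Continuous encoders with $s^2>1/2$.* Fix $r_*\in(\sqrt2,2s)$ and $t=\min(1/2,s\delta_0/4)$. Run Algorithm 1 from $B$ starting points $G(z_i)$, with independent $z_i\sim\pi$. Since $\|x_j-u_j\|\le s$, every encoder query lies in the tube. If $r_j\le r_*$, then (2.1) and Lemma 2.2 give

$$r_{j+1}\le\Big(1-t\Big(1-\frac{r_*}{2s}\Big)\Big)r_j+\frac\eta s+\sqrt{\eta+C\varepsilon_1}.$$

For small $\eta$ and $\varepsilon_1$, a run with $r_0\le r_*$ therefore reaches error $\varepsilon/2$ in a bounded number of steps.

Such a run is likely to exist. If $N$ points $v_i$ of the unit ball have pairwise distances above $r_*$, then

$$N(N-1)r_*^2\le\sum_{i,i'}\|v_i-v_{i'}\|^2\le2N^2 ,$$

so $N\le N_*:=r_*^2/(r_*^2-2)$. This is Rankin's bound [18]. Hence at most $N_*$ of the $B+1$ exchangeable points $x^*,G(z_1),\dots,G(z_B)$ are farther than $r_*$ from all the others. The probability that $x^*$ is one of them is at most $N_*/(B+1)$, which is below $\varepsilon/2$ for large $B$.

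Output the final iterate closest to $Wy/\delta$. Statement 2 of Lemma 2.1, with $u=0$ and $t=1$, gives $\|\hat x-x^*\|^2\le\varepsilon^2/4+C\varepsilon_1\le\varepsilon^2$.

*3. Denoising encoders.* We use the fact, familiar from message passing [14], that an unbiased back-projection resembles the image plus white noise. Let $s_1^2=s^2-(1/\delta_0-1)>0$. Draw $n_1\sim\mathcal N(0,I/d)$ and output

$$\hat x=G\big(E(Wy/\delta+s_1n_1)\big).$$

Condition on $x^*$, and choose a unit vector $a$ with $x^*\in\mathbb Ra$. The back-projection error is

$$e=Wy/\delta-x^*=U^T\big((H_0/\delta-I)Ux^*+\nu_0/\delta\big).$$

It satisfies

$$\mathbb E\|e\|^2=\|x^*\|^2\Big(\frac h{\delta^2}-1\Big)+\frac{\delta-h}{\delta^2}\le\frac1\delta-1 .$$

Thus $s_0=\mathbb E\|e\|$ obeys $s_0^2+s_1^2\le s^2$. The Poincaré inequalities on the sphere and in Gauss space give $\operatorname{Var}\|e\|\le C/d$ and $\mathbb E\langle e,a\rangle^2\le C/d$.

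The law of $e$ is invariant under orthogonal maps fixing $a$. So $e=\alpha a+\beta w$, where $\beta\ge0$ and $w$ is uniform on the unit sphere of $a^\perp$, independently of $(\alpha,\beta)$. Using the same $w$, we can construct $n_0=\alpha'a+\beta'w\sim\mathcal N(0,I/d)$, independent of $n_1$. Since $\mathbb E[\alpha'^2+(\beta'-1)^2]\le C/d$, we obtain

$$\mathbb E\|e-s_0n_0\|^2\le C/d .$$

Let $\mathcal B=\{x:\|G(E(x))-x^*\|>\varepsilon\}$. The denoising property gives $\mathbb P(x^*+s_0n_0+s_1n_1\in\mathcal B)\le\eta/\varepsilon^2$. For fixed $v,v'$ with $\|v-v'\|^2\le T/d$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$\mathbb P(v+s_1n_1\in\mathcal B)\le \exp\!\big(T/(2s_1^2)\big)\,\mathbb P(v'+s_1n_1\in\mathcal B)^{1/2}.$$

Apply this conditionally on $(e,n_0)$, with $v=x^*+e$ and $v'=x^*+s_0n_0$. By Markov's and Jensen's inequalities, the failure probability is at most

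$$C/T+\exp\!\big(T/(2s_1^2)\big)\sqrt\eta/\varepsilon .$$

Choose $T$ large and then $\eta$ small. ∎

**Remark 2.4.** The selection rule of case 2 can also be applied to a net of $\mathcal M$. This recovers $x^*$ at any fixed $\delta>0$ with $(CL\sqrt l/\varepsilon)^l$ decoder queries. The thresholds therefore concern the cost of recovery: the measurements determine the image on both sides of them.

## 3. A Matching Lower Bound

**Theorem 3.1.** Fix a class $X$, numbers $s,\eta,\varepsilon>0$ and a ratio $0<\delta_0<\delta_X(s)$. There are $c,C>0$, depending only on these data, with the following property.

Assume (1.1). If $X=\mathrm{cont}$ and $s^2\ge1/3$, assume also $l=1$. Let $(A,\sigma)$ satisfy $\delta\le\delta_0$, where $A$ is deterministic or independent of $(z^*,\xi)$. Then for every algorithm with $Q$ queries there is a model of class $X$, with tolerance $\eta$, on which

$$\mathbb P\big(\|\hat x-x^*\|^2\le1-\delta-\varepsilon\big)\le(Q+1)\,(C/L)^l . \tag{3.1}$$

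For $X\in\{\mathrm{proj},\mathrm{cont}\}$ the encoder can be taken locally exact, for any prescribed $\gamma^2\in[0,1/d]$.

The proof occupies Sections 3.1–3.3. As in classical oracle lower bounds [15], we hide the solution in a small region that queries are unlikely to find. The additional difficulty is that each encoder call performs a global minimization, and that the encoder may have to be continuous.

### 3.1 A Gaussian decoder with short-range correlations

We may assume $L\ge4$. Put $\lambda=L/4$. We use one of two profiles, each with an associated radius $\tau_0$:

$$\text{(a)}\quad\kappa(t)=e^{-t^2/2},\ \ \tau_0^2=\tfrac13;\qquad\qquad\text{(b)}\quad\kappa(t)=(1-t^2)e^{-t^2/2},\ \ \tau_0^2=\tfrac12 .$$

Profile (b) is used only when $X=\mathrm{cont}$ and $s^2\ge1/3$, in which case $l=1$.

Fix a smooth even function $\psi$ supported in $[-\frac12,\frac12]$ with $\int\psi^2=1$, and let $\rho=\psi*\psi$. For $R\ge1$ define

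$$k(w)=\kappa(\|w\|)\prod_{i=1}^l\rho(w_i/R).$$

The first factor is the characteristic function of $\mathcal N(0,I)$ in case (a), and of the density $\omega^2e^{-\omega^2/2}/\sqrt{2\pi}$ in case (b). The function $\rho$ is also a characteristic function. So $k$ is a smooth covariance with $k(0)=1$, and it vanishes for $\|w\|_\infty\ge R$.

Let $F:\mathbb R^l\to\mathbb R^d$ have independent coordinates, each a smooth centred stationary Gaussian field with covariance $k/d$. Given $\varepsilon_1>0$, call $F$ *regular* if

$$|\langle Y,Y'\rangle-\mathbb E\langle Y,Y'\rangle|\le\varepsilon_1$$

for all $Y,Y'$ in the family $\{\partial_e^jF(w):w\in\lambda K,\ \|e\|=1,\ j=0,1,2\}$.

The next two lemmas are proved in Appendix A.

**Lemma 3.2.** There is $c'=c'(\varepsilon_1)>0$ such that, if $l\log(2lL)\le c'd$, then $F$ is regular with probability at least $1-2e^{-c'd}$.

**Lemma 3.3.** For each $\tau\in(0,\tau_0)$ there is $R\ge1$, independent of $l$, such that $|\partial_e^2k(0)|\le7/2$ for all unit vectors $e$ and the following holds. Let $\varepsilon_1$ and $l/d$ be small enough in terms of $\tau$, let $F$ be regular, and let $G(z)=(1-\varepsilon_1)F(\lambda z)$. Then $\Phi_x$ has a unique minimizer on $K$ whenever $\min_K\Phi_x\le\tau^2$.

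### 3.2 The hard autoencoder

Define

$$b(x)=\min\{s^2,\ \|x\|^2+1-2t_X\}.$$

For all sufficiently small $\mu>0$ and all $x$,

$$\|x\|^2+1-2(\sqrt{\delta_0}+\mu)\|x\|\ \ge\ b(x)+4\mu . \tag{3.2}$$

To see this, first take $\mu=0$ and put $t=\sqrt{\delta_0}\|x\|$. If $t\ge t_X$, the left side equals $\varphi_{\delta_0}(t)$, which exceeds $s^2$ by (1.2). If $t<t_X$, it exceeds $\|x\|^2+1-2t_X$. The difference of the two sides is thus a positive continuous function of $\|x\|$ with quadratic growth. Its ratio to $2\|x\|+4$ is bounded below, which proves (3.2).

We choose the constants in the following order.

1. Take $\tau\in(s,\tau_0)$ if $X=\mathrm{cont}$, and $\tau=1/2$ otherwise. Take $R$ from Lemma 3.3.
2. Take $\mu<\min(1,\varepsilon/4)$ satisfying (3.2), with $s^2+2\mu\le\tau^2$ if $X=\mathrm{cont}$. Put $\zeta=\mu/3$.
3. Take $\varepsilon_1\le\zeta^2/2$ sufficiently small, and finally $c$ sufficiently small.

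The decoder is

$$G(z)=(1-\varepsilon_1)\,\theta(z)\,F(\lambda z).$$

Here $\theta\equiv1$ unless $X=\mathrm{proj}$. In that case $\theta$ is a smooth $2\lambda$-Lipschitz function with values in $[0,1]$, with $\theta(0)=0$ and $\theta(z)=1$ for $\|z\|\ge1/\lambda$.

Let $V(x)=\min_K\Phi_x$, and let $\hat z(x)$ be the lexicographically smallest minimizer. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\mu]$ and to $0$ on $[2\mu,\infty)$. The encoder is

$$E(x)=\chi\big(V(x)-b(x)\big)\,\hat z(x).$$

**Lemma 3.4.** If $F$ is regular, then $(G,E)$ is a model of class $X$ with tolerance $\eta$. It is locally exact when $X\ne\mathrm{den}$.

*Proof.* Regularity gives $(1-\varepsilon_1)\|F\|\le1$ and $\|\partial_eF\|\le2$ on $\lambda K$. Hence $\|G\|\le1$, and $G$ is Lipschitz with constant $4\lambda=L$. Where $\theta=1$ we also have $\|G\|^2\ge1-3\varepsilon_1$. We may assume $4l/d\le\min(\mu,\eta)/2$.

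*Case proj.* If $\operatorname{dist}(x,\mathcal M)\le s$, then $V(x)\le s^2+4l/d$. Also $V(x)\le\Phi_x(0)=\|x\|^2$. So $V(x)\le b(x)+\mu$ and $E(x)=\hat z(x)$.

*Case cont.* Here $b\equiv s^2$, so local exactness follows from $V(x)\le s^2+4l/d$. On the closed set $\{V\le s^2+2\mu\}$ the minimizer is unique by Lemma 3.3, and hence continuous by compactness of $K$. On the closed set $\{V\ge s^2+2\mu\}$ the encoder vanishes. Thus $E$ is continuous.

*Case den.* By the net argument of Lemma 2.1, with probability at least $1-\varepsilon_1$ we have $\sup_{v\in\mathcal M}|\langle n,v\rangle|\le\varepsilon_1$ and $|\|n\|^2-1|\le\varepsilon_1$. On this event, $x=G(z)+s'n$ satisfies

$$V(x)\le s'^2+C\varepsilon_1+4l/d,\qquad\|x\|^2-1\ge s'^2-C\varepsilon_1 .$$

Again $V(x)\le b(x)+\mu$ and $E(x)=\hat z(x)$. The inequality $\Phi_x(\hat z)\le\Phi_x(z)$ yields

$$\|G(\hat z)-G(z)\|^2\le2s'\langle n,G(\hat z)-G(z)\rangle+4l/d\le4s\varepsilon_1+4l/d .$$

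The mean squared error is therefore at most $4(s+1)\varepsilon_1+4l/d\le\eta$. ∎

### 3.3 Hiding the ground truth

We now prove (3.1). All estimates are uniform in $A$, so we condition on it.

*1. A reference run.* Let $\tilde F$ be a copy of the Gaussian field. Independently, draw $g\sim\mathcal N(0,I/d)$, $z^*\sim\pi$, the noise $\xi$ and the random seed of the algorithm. With $w^*=\lambda z^*$, put

$$F(w)=\tilde F(w)+k(w-w^*)\big(g-\tilde F(w^*)\big). \tag{3.3}$$

For fixed $w^*$, the field $\tilde F-k(\cdot-w^*)\tilde F(w^*)$ is independent of $\tilde F(w^*)$. So $F$ has the same law as $\tilde F$, and it is independent of $z^*$, $\xi$ and the seed. Moreover $F(w^*)=g$.

Let $(G,E)$ and $(\tilde G,\tilde E)$ be built from $F$ and $\tilde F$. The two decoders agree outside

$$\mathcal Z=\{z\in K:\|z-z^*\|_\infty\le R/\lambda\}.$$

The *true run* of the algorithm uses $(G,E)$ and $y=AG(z^*)+\xi$. The *reference run* uses $(\tilde G,\tilde E)$, the same seed, and

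$$\tilde y=(1-\varepsilon_1)Ag+\xi .$$

The reference run and $\tilde F$ are jointly independent of $z^*$. Let $\mathcal X$ consist of the encoder queries and the output of the reference run, so that $|\mathcal X|\le Q+1$.

*2. Four likely events.* Every cube of half-side $2R/\lambda$ has $\pi$-measure at most $p=(16R/L)^l$. Consider the following events.

**(i)** Both fields are regular, and $\|z^*\|_\infty>2R/\lambda$.

This fails with probability at most $4e^{-c'd}+p$. It implies $\theta=1$ on $\mathcal Z$, and hence $y=\tilde y$.

**(ii)** No decoder query of the reference run lies in $\mathcal Z$.

By independence, this fails with probability at most $Qp$.

**(iii)** For all $x\in\mathcal X$ and $z\in\mathcal Z$, we have $|\langle x,\tilde F(\lambda z)\rangle|\le\zeta\|x\|$.

Suppose $\tilde F$ is regular, and fix $x\ne0$. Let $z_1,\dots,z_N\in K$ violate this inequality and have pairwise $\ell^\infty$ distances above $R/\lambda$. The kernel vanishes between distinct points $\lambda z_i$. For suitable signs, regularity then gives

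$$N^2\zeta^2\le\Big\|\sum_i\pm\tilde F(\lambda z_i)\Big\|^2\le N+N^2\varepsilon_1 ,$$

so $N\le2/\zeta^2$. Take a maximal such family. If $\mathcal Z$ contains a violating point, then $z^*$ is within $\ell^\infty$ distance $2R/\lambda$ of some $z_i$. So the probability that $\tilde F$ is regular and (iii) fails is at most $2(Q+1)p/\zeta^2$.

**(iv)** For all $x\in\mathcal X$, we have $|\langle x,g\rangle|\le(\sqrt\delta+\zeta)\|x\|$.

Let $\bar g=\mathbb E[g\mid\tilde y]$. The factor $1-\varepsilon_1$ only increases the effective noise level, so $\bar g$ is a centred Gaussian vector with covariance at most $H/d$. Hence

$$\mathbb P(\|\bar g\|>\sqrt\delta+\zeta/2)\le e^{-d\zeta^2/8}.$$

The residual $g-\bar g$ is Gaussian with covariance at most $I/d$, and it is independent of the reference run. Therefore each $x\in\mathcal X$ satisfies $|\langle x,g-\bar g\rangle|\le\zeta\|x\|/2$, except with probability $2e^{-d\zeta^2/8}$.

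*3. The two runs coincide.* Assume (i)–(iv). Let $x\in\mathcal X$ and $z\in\mathcal Z$, and let $v$ be either $G(z)$ or $\tilde G(z)$. Using (3.3), $|k|\le1$ and $z^*\in\mathcal Z$, we get

$$|\langle x,v\rangle|\le(\sqrt\delta+3\zeta)\|x\|=(\sqrt\delta+\mu)\|x\| .$$

Since $\|v\|^2\ge1-3\varepsilon_1\ge1-\mu$, it follows that

$$\|x-v\|^2\ge\|x\|^2+1-\mu-2(\sqrt\delta+\mu)\|x\| . \tag{3.4}$$

By (3.2), the right side is at least $b(x)+3\mu$.

The objectives $\Phi_x$ of the two models thus agree outside $\mathcal Z$, and both exceed $b(x)+2\mu$ on $\mathcal Z$. If both minima are at least $b(x)+2\mu$, both encoders return $0$. Otherwise the two objectives have the same minimum and the same minimizers. In either case $E(x)=\tilde E(x)$.

By (ii) the decoder answers also agree, with all their derivatives. By induction on the queries, the true run equals the reference run.

*4. Conclusion.* Apply (3.4) to $x=\hat x$ and $v=x^*$, and minimize over $\|\hat x\|$:

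$$\|\hat x-x^*\|^2\ge1-\mu-(\sqrt\delta+\mu)^2\ge1-\delta-4\mu>1-\delta-\varepsilon .$$

For small $c$, the success probability averaged over $F$ is therefore at most $C(Q+1)(p+e^{-cd})$. By (1.1), $e^{-cd}\le L^{-l}$.

The field $F$ is independent of the remaining randomness of the true run, and it is regular with probability at least $1/2$. So some regular realization has at most twice this success probability. By Lemma 3.4 it defines the required model. This proves Theorem 3.1. ∎

### 3.4 Effectiveness of the encoder

The same construction separates JPMAP from methods that use only the decoder. These include the latent gradient descent of [4], with any restart rule, and the inner-loop projections of [19].

**Corollary 3.5.** Fix $s^2<1/3$, $\delta_0\in(1-s^2,1)$ and $\varepsilon\in(0,1)$. Take $\eta$ and then $c$ small enough. Assume (1.1), $A=A_0U$ and $\delta\ge\delta_0$.

1. On every model of class cont, plain JPMAP reaches error $\varepsilon$ with probability at least $1-\varepsilon$ in $O(\log(2/\varepsilon))$ iterations.
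2. Every algorithm with $Q$ decoder queries and no encoder query satisfies (3.1) on some model of that class.

*Proof.* Statement 1 is Theorem 2.3. In the proof of Theorem 3.1, the upper bound on $\delta$ enters only through (3.2), which is used only for encoder queries. That proof therefore gives statement 2. ∎

## 4. Conclusions and Future Work

We have determined the worst-case measurement threshold of a locally accurate autoencoding prior, under three notions of accuracy and for low latent dimension. For projecting encoders with $s^2<1/2$, JPMAP attains it.

**Choice of the training noise.** A guarantee based on the denoising criterion alone requires $s^2\ge1/\delta-1$. At $\delta=0.1$, the training noise must thus be three times the root mean square pixel amplitude. A coarse-to-fine family of encoders for a common decoder is limited by its coarsest level, because the encoder of Section 3.2 is accurate at all smaller levels as well.

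**Worst case and practice.** With $\sigma_{\rm DVAE}=15/255$ as in [6], and a pixel amplitude of, say, $1/4$, all three thresholds are close to $0.95$. The experiments in [6] succeed at much smaller ratios. Theorem 3.1 shows that a general explanation of this success needs more than local accuracy. It must use further structure of the decoder, or the behaviour of the encoder far from its training data.

**Remaining cases.** For continuous encoders with $1/3\le s^2<1/2$, our hard decoders are long curves. The threshold is sharp over the class (1.1), but we do not know whether it stays the same when $L$ is required to be polynomial in $d$. The endpoint $s^2=1/2$ for continuous encoders, and latent dimensions comparable to $d$, are also open.

## Appendix A. Properties of the Gaussian Decoder

Adler et al. [1] showed that the reach of a Gaussian embedding of a fixed closed manifold converges to a constant determined by the covariance. We use the same link, together with the argument behind Federer's criterion for the reach [5]. We give direct proofs because our domain has a boundary and grows with $d$, and because $\Phi_x$ contains a latent penalty.

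The kernel $k$ is the characteristic function of $\omega=\omega'+\omega''/R$. Here $\omega'$ and $\omega''$ are independent, and each has i.i.d. symmetric coordinates with finite moments of all orders. Expanding even moments shows that, for unit vectors $e$,

$$\mathbb E|\langle\omega,e\rangle|^j+\mathbb E|\langle\omega'',e\rangle|^j\le C_j , \tag{A.1}$$

with $C_j$ independent of $l$, $e$ and $R\ge1$.

### A.1 Regularity

*Proof of Lemma 3.2.* We use the matrix deviation inequality [12; 20, §9.1]. Let $\Gamma$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. Let $T$ be a set of radius $\operatorname{rad}T=\sup_{a\in T}\|a\|$ and Gaussian width $w(T)$. Then, with probability at least $1-2e^{-u^2}$,

$$\sup_{a\in T}\big|\|\Gamma a\|-\|a\|\big|\le C\,\frac{w(T)+u\operatorname{rad}T}{\sqrt d}.$$

The constant is absolute. By passing to finite subsets, the inequality therefore extends to separable Hilbert spaces.

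We can represent $\partial_e^jF(w)=\Gamma a_{j,w,e}$. The vectors $a_{j,w,e}$ have the same inner products as the random variables $(i\langle\omega,e\rangle)^j\exp(i\langle\omega,w\rangle)$ in $L^2$. By (A.1) they are bounded and Lipschitz in $(w,e)$, with absolute constants.

Let $T$ consist of all sums and differences of two such vectors. At scale $r\le1$, its covering number is at most $(C\lambda\sqrt l/r)^{4l}$. Dudley's inequality [20] gives $w(T)\le C\sqrt{l\log(2lL)}$. Take $u=\sqrt{c'd}$ with $c'$ small, and polarize. ∎

### A.2 An inequality for the covariance

For a smooth even function $f$ with $f(0)=1$ and $f''(0)<0$, define for $t>0$

$$v_f(t)=\frac{\max(-f'(t),0)}{|f''(0)|},\qquad D_f(t)=2(1-f(t))-|f''(0)|\,v_f(t)^2 .$$

Write $\bar t=\min(t,1)$.

**Lemma A.1.** Let $0<\tau_1<\tau_0$. For $R$ large enough, independently of $l$, the following holds. For every unit vector $e$, the function $f(t)=k(te)$ satisfies $|f''(0)|\le7/2$ and

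$$D_f\le\frac{(1-f)^2}{\tau_1^2},\qquad\bar t^{\,2}\le C(1-f),\qquad v_f\le C .$$

Moreover $|v_f(t)-t|\le Ct^2$ for $t\le1$.

*Proof.* We first show that $D_\kappa\le(1-\kappa)^2/\tau_0^2$.

For profile (a), put $q=e^{t^2/2}\ge1$. Then

$$q^2\big(3(1-\kappa)^2-D_\kappa\big)=q^2-4q+3+2\log q .$$

The right side vanishes at $q=1$, and its derivative is $2(q-1)^2/q\ge0$.

For profile (b) and $t\ge1$, we have $\kappa\le0$. Hence $D_\kappa\le2(1-\kappa)\le2(1-\kappa)^2$. For $t<1$, use $\kappa'(t)=-t(3-t^2)e^{-t^2/2}$ and $\kappa''(0)=-3$. With $u=t^2$, the claim becomes

$$2(1-u)\big(e^{u/2}-1+u\big)\le\tfrac13u(3-u)^2 .$$

Since $e^{u/2}-1\le u/2+u^2/4$, the left side is at most $u(1-u)(3+u/2)\le u(3-2u)$. This is at most the right side.

Now $f(t)=\kappa(t)\,\mathbb E\cos(t\langle\omega'',e\rangle/R)$. By (A.1), the second factor is $1+O(t^2/R^2)$ and its first five derivatives are $O(1/R)$. Since $\kappa$ is a Schwartz function, $f\to\kappa$ as $R\to\infty$ together with five derivatives, uniformly in $t$, $e$ and $l$.

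On a small fixed interval $(0,t_1]$, and for large $R$, we have $f'<0$. There

$$D_f=2(1-f)-f'^2/|f''(0)| ,$$

which is a smooth even function vanishing to order four at $0$. By Taylor's formula, $D_f/t^4$ and $(1-f)/t^2$ converge uniformly on $(0,t_1]$. On $[t_1,\infty)$, the functions $D_f$ and $1-f$ converge uniformly.

Both profiles satisfy $\bar t^{\,2}\le C(1-\kappa)$. So the same holds for $f$, and $D_f/(1-f)^2$ converges uniformly to $D_\kappa/(1-\kappa)^2\le\tau_0^{-2}$. The remaining bounds follow from the convergence of the derivatives and from $v_f(t)=t+O(t^3)$ near $0$. ∎

### A.3 Uniqueness of the latent minimizer

*Proof of Lemma 3.3.* Fix $\tau_1\in(\tau,\tau_0)$ and take $R$ from Lemma A.1. Let $z$ and $z'=z+te/\lambda$ be points of $K$, with $t>0$ and $\|e\|=1$. Put $w=\lambda z$, $f(t)=k(te)$ and $v=v_f(t)$, and define

$$\Delta=F(w+te)-F(w),\qquad N=\Delta-v\,\partial_eF(w).$$

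For fixed $w,e,t$, the covariance gives $\mathbb E\|\Delta\|^2=2(1-f)$ and $\mathbb E\|N\|^2=D_f$.

Both vectors are linear combinations of members of the family that defines regularity. Their total absolute weights are at most $C\bar t$ and $C\bar t^{\,2}$ respectively. This is clear for $t>1$. For $t\le1$ it follows from

$$\Delta=\int_0^t\partial_eF(w+re)\,dr,\qquad N=(t-v)\,\partial_eF(w)+\int_0^t(t-r)\,\partial_e^2F(w+re)\,dr .$$

For regular $F$, the squared norms therefore differ from their expectations by at most $C\varepsilon_1\bar t^{\,2}$ and $C\varepsilon_1\bar t^{\,4}$. By Lemma A.1, simultaneously for all pairs $z,z'$,

$$\|\Delta\|^2\ge2(1-f)(1-C\varepsilon_1),\qquad\|N\|\le(1-f)\big(\tau_1^{-1}+C\sqrt{\varepsilon_1}\big). \tag{A.2}$$

To include the latent penalty, put $G^+(z)=(G(z),\gamma z)$ and $x^+=(x,0)$. Then $\Phi_x=\|x^+-G^+\|^2$. Let $\Delta^+=G^+(z')-G^+(z)$ and

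$$N^+=\Delta^+-\frac v\lambda\,\partial_eG^+(z)=\Big((1-\varepsilon_1)N,\ \frac{\gamma(t-v)}\lambda\,e\Big).$$

We have $\lambda\ge1$, $t/\lambda\le4\sqrt l$ and $\gamma\le d^{-1/2}$. By Lemma A.1, the last component thus has norm at most $C\sqrt{l/d}\,(1-f)$.

Suppose now that $z$ minimizes $\Phi_x$ on $K$ and $\Phi_x(z)\le\tau^2$. Since $K$ is convex, first-order optimality gives $\langle x^+-G^+(z),\partial_eG^+(z)\rangle\le0$. Using $v\ge0$ and then (A.2),

$$
\begin{aligned}
\Phi_x(z')-\Phi_x(z)&=\|\Delta^+\|^2-2\langle x^+-G^+(z),\Delta^+\rangle\\
&\ge\|\Delta^+\|^2-2\tau\|N^+\|\\
&\ge2(1-f)\Big(1-\frac\tau{\tau_1}-C\sqrt{\varepsilon_1}-C\sqrt{l/d}\Big).
\end{aligned}
$$

This is positive when $\varepsilon_1$ and $l/d$ are small enough. Hence $z$ is the only minimizer. ∎
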